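# Lossless KV Cache Dropping from Draft Importance Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Draft-based methods shrink the key-value (KV) cache of a large language model by predicting which entries its output will read. When the output is sampled, even perfect importance scores may fail at this, because the entries read are random. We show that they need not be predicted. For any target with sparse attention, we give **SpreadKV**, an eviction rule and a decoder that never touches an evicted entry, yet samples the entire response from the target's distribution up to total variation $\epsilon$. Suppose the response consists of $T$ segments, each reading at most $b$ new entries. Suppose also that, after every prefix, the probability that a later segment newly reads all of a set $A$ is at most $\prod_{j\in A}s_j$, where $s$ is the draft's score vector. Then a cache of $O(b\|s\|_1\log(bT/\epsilon))$ entries suffices. The bound needs no alignment between draft and target outputs and has no further dependence on prompt length, depth or weight norms. We prove that the score condition is necessary for deterministic and independent eviction rules that can continue from every prefix, and that the logarithm is unavoidable. On a simple long-form task with $n$ entries, the required cache falls from $\Theta(n)$ to $\Theta(T\log T)$.

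## 1 Introduction

The KV cache of a Transformer grows linearly with its context and often determines how long a prompt can be served. KV cache dropping reduces this cost by scoring the cached entries and discarding most of them (Zhang et al., 2023; Li et al., 2024). It generally changes the output distribution. Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) preserves that distribution, but its verification step uses the full cache.

Galim et al. (2025) brought draft models to KV dropping. Their method, SpecKV, scores entries by the attention they receive from a draft response. Their analysis bounds the error in the scores when the draft and target responses are close token by token. This leaves open the question that matters for generation: *what must a draft know about the target for dropping to leave the response unchanged, and how small can the cache then be?*

For sampled responses the answer appears to be negative. Suppose a model writes $T$ questions about a long document, basing each on a passage that it picks at random. Every passage is equally important. Whichever half of the cache we keep, an ordinary sample stays inside it with probability at most $2^{-T}$.

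This argument assumes that the sampler's randomness is independent of the eviction. We remove that assumption. We keep a random cache and steer the sampler into it, in such a way that the two effects cancel in the law of the response. There are two difficulties. The decoder cannot see what the target would have done after reading an evicted entry. It must also reuse one random cache for a long sequence of dependent choices.

Our contributions are as follows.

1. We identify the quantity that governs lossless dropping. It is the *joint importance* of sets of entries, which extends the usual importance score.
2. We present SpreadKV and prove an end-to-end guarantee on the law of the whole response (Theorem 1). It holds for any adaptive pattern of sparse reads.
3. We prove a converse (Theorem 2). On every target, SpreadKV is within a factor $O(b\log(bT/\epsilon))$ of any deterministic or independent cache that supports all prefixes. This holds even if the competing decoder knows the evicted entries. The logarithm is necessary for every rule that sees only the scores (Theorem 3).
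4. We give an implementation that only needs rollouts of the target on the retained cache (Theorem 4).

## 2 Related Work

**Table 1:** What each approach guarantees.

| Approach | Guarantee | Requirement |
|---|---|---|
| SpecKV | Error of the importance scores | Draft aligned with the target token by token |
| Importance-sampled eviction | Error of one attention output | A proposal that covers the attention |
| Speculative decoding | Law of the response | Full cache |
| Spread lemma with Strassen's theorem | Existence of a coupling | Knowledge of the evicted entries |
| **SpreadKV** | Law of the response | Sparse reads; scores that bound joint importance |

**KV Cache Dropping.** Lookahead can come from a small model (Galim et al., 2025), from a compressed copy of the target (Wang et al., 2025), or from several sampled continuations (Bilal et al., 2026). Geh et al. (2026) evict at random and correct each attention output by importance sampling. Xie and Alanwar (2026) use random eviction to certify attention errors. These methods approximate attention for the queries that decoding produces. We instead choose, without bias, a response whose queries can be answered exactly.

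**Coupled Sampling.** Distortion-free watermarks (Kuditipudi et al., 2024) and drafter-invariant decoding (Daliri et al., 2024) also tie the sampler to auxiliary randomness without changing its law. The closest tool to ours is the method of soft local times (Popov and Teixeira, 2015), which confines the range of a Markov chain to a Poisson sample. For $b=1$, our decoder is that method. It does not by itself handle a random choice that forces several later reads.

**Spread Distributions.** Our score condition is a sequential form of spreadness (Talagrand, 2010). The spread lemma says that a random set contains a member of any sufficiently spread family (Alweiss et al., 2021; Frankston et al., 2021). Combined with the theorem of Strassen (1965), it yields a coupling. That coupling depends on the whole family, which here depends on the evicted entries. Spreadness and related structures also underlie sample-based simulations of testers and local decoders (Dall'Agnol et al., 2023; Goldberg et al., 2025), which recover a decision rather than an output law. What is new here is a coupling computed online from the retained entries alone, using one cache for the whole response.

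Our proof uses planting as in Mossel et al. (2022) and a Markov projection in the spirit of Gyöngy (1986). The estimates adapt arguments of Janson (1990), Kim and Vu (2000), and Khasminskii (1959).

## 3 Proposed Framework: Lossless Dropping by Coupling

Divide the evictable part of the prompt cache into *entries* $[n]=\{1,\dots,n\}$. An entry may be one KV pair, a block, or a passage across all layers. Sinks, recent tokens and anything else kept outright are not counted.

We assume sparse attention, meaning that the target requests the entries it uses. A request returns the entry if it was retained, and otherwise only reports that it is absent. Block-sparse attention with a resident block index has this form (Tang et al., 2024). The computation between requests is arbitrary.

A response consists of $T$ *segments*, such as sentences. Given the history $h_t=(\omega_1,\dots,\omega_{t-1})$, the target draws a seed $\omega_t\sim p_{h_t}$ from a finite set and computes segment $t$ from it. The seed holds the sampler's random numbers, and its law is known.

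A segment reads at most $b$ entries that were not read before. We list these *new reads* in order as $j_1(\omega),\dots,j_b(\omega)$, padding with a dummy symbol $\varnothing$. Each may depend on the contents of earlier reads. Let $N_u(\omega)\subseteq[n]$ be the set of the first $u$ new reads, and let $N(\omega)=N_b(\omega)$. We suppress their dependence on the history. We write $k=bT$ and $x^A=\prod_{j\in A}x_j$.

The *joint importance* of a nonempty set $A$ after history $h$ is

$$
I_h(A)=\Pr[\text{some later segment }\omega\text{ has }A\subseteq N(\omega)\mid h].
$$

For $A=\{j\}$, this is the probability that an unread entry $j$ will be needed, which is what lookahead tries to estimate. We ask that the draft's scores satisfy $I_h(A)\le s^A$, and we allow this to fail on a small fraction of responses.

**Definition 1.** Scores $s\in[0,\infty)^n$ *cover* the target with *defect* $\delta$ if some pairs $(h,\omega)$ can be labeled *exceptional* so that the following holds. Let $\sigma$ be the index of the first exceptional segment, or $T+1$ if there is none. Then $\Pr[\sigma\le T]\le\delta$, and for every history $h_t$ with no exceptional segment and every nonempty $A$,

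$$
\Pr[\,A\subseteq N(\omega_v)\text{ for some }t\le v<\sigma\mid h_t\,]\le s^A. \tag{1}
$$

Only sets of size at most $b$ matter in (1). The scores carry no information about when an entry will be read.

### 3.1 Justification for Score-based Lossless Dropping

**Theorem 1.** *Let $\epsilon\in(0,1)$, $m=\lceil\ln(k/\epsilon)\rceil+4$ and $K=36bm$. Given positive scores $s$, SpreadKV retains each entry $j$ independently with probability at most $2Ks_j$ and decodes from the retained entries alone. If $s$ covers the target with defect $\delta$, the law of its response is within total variation distance*

$$
\epsilon+(2b+6)\delta
$$

*of the target's. The expected cache size is at most $2K\|s\|_1$.*

The proof is in Appendix B.1. As with any randomized sampler, the law is taken over all of the algorithm's randomness, including the choice of cache.

Multiplicative errors in the draft's scores cost memory rather than accuracy. Let $I(A)=\max_h I_h(A)$, and define

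$$
C(I)=\min\{\|s\|_1: s^A\ge I(A)\text{ for all nonempty }A\}.
$$

This program is convex in $\log s$. Suppose the draft supplies estimates with $\kappa^{-|A|}I(A)\le\hat I(A)\le\kappa^{|A|}I(A)$, and let $\hat s$ attain $C(\hat I)$. Then $\kappa\hat s$ covers the target with no defect, and $\|\kappa\hat s\|_1\le\kappa^2C(I)$. The factor $\kappa$ does not compound over the response, and the two models need not agree on any output token. Zero scores can be avoided by adding $1/n$ to each.

### 3.2 Justification for Joint Importance

We now show that a small lossless cache implies small covering scores. A random cache $S\subseteq[n]$ *hosts* the target from $h$ with error $\delta$ if it can be coupled with the target's continuation of $h$ so that all new reads lie in $S$ with probability at least $1-\delta$. The coupling may depend on the entire cache, including the evicted entries. Any method that reproduces the target's computation from $S$ provides such a coupling.

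**Theorem 2.** *Suppose $\Pr[A\subseteq S]\le s^A$ for all $A$, and $S$ hosts the target from every history with error $\delta$. Then $2s$ covers the target with defect $2T\delta$.*

The first hypothesis holds with $\|s\|_1=\mathbb E|S|$ for every deterministic rule, including every top-score rule. It also holds for independent and negatively correlated eviction. Appendix B.2 gives the proof. Applying Theorem 1 to the scores $2s_j+1/n$ gives a comparison on each individual target.

**Corollary 1.** *If such a rule has expected size $C$ and hosts the target from every history with error $\delta$, there are scores with which SpreadKV has expected size at most $2K(2C+1)$ and error $\epsilon+O(k\delta)$.*

Taking the whole response as one segment removes the requirement on prefixes, at the price of $b=k$.

The logarithm cannot be removed, even by arbitrarily correlated eviction.

**Theorem 3.** *Let $T\ge4$ and $L\ge\ln T$ be integers, and set $n=TL$ and $s_j=1/L$, so that $\|s\|_1=T$. For every random cache of size at most $\frac14T\ln T$, there is a target with $b=1$, covered by $s$ with no defect, whose reads lie in the cache with probability at most $e^{-\sqrt T}$ under every coupling.*

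For bounded $b$ and fixed $\epsilon$, the worst-case overhead over $\|s\|_1$ is therefore $\Theta(\log T)$ (see Appendix B.3).

## 4 Lossless Dropping Methods

### 4.1 SpreadKV: Steering the Sampler into a Random Cache

SpreadKV (Algorithm 1) sets $\lambda_j=Ks_j$ and draws two independent objects for each entry:

- a *pool count* $W_j\sim\operatorname{Poisson}(\lambda_j)$;
- a *clock*, which is a unit-rate Poisson process on $(0,\infty)$.

Entry $j$ is retained if $W_j>0$ or its clock has a point in $(0,\lambda_j]$. This depends only on the scores, so eviction can proceed layer by layer during prefill.

One could sample a segment among those supported by the pool, with weights $p_h(\omega)(W/\lambda)^{N(\omega)}$. This is biased, because the normalizer depends on the pool. It becomes exact if the pool is a Poisson sample *plus the reads of one true segment*. The decoder produces a pool with that law without first generating a true segment.

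It does so in $b$ steps. In step $u$, it weights all seeds whose first $u-1$ new reads lie in the pool and computes the distribution of their next read. It draws one entry from this distribution by racing the clocks, and adds that entry to the pool. It does not commit to a seed until all $b$ steps are done. A read that is forced within one continuation can still be random across the surviving continuations, which lets the race land on a retained entry.

The decoder then samples the segment and subtracts its reads from the pool. What remains is again a Poisson sample, independent of the response so far, and serves the next segment. The only resource used up is the clocks. Most of the proof shows that they last for the whole response.

### 4.2 SpreadKV with Rollouts: Avoiding Enumeration

Algorithm 1 sums over seeds. It is enough to sum over a random list of them.

**Theorem 4.** *In the setting of Theorem 1, let $s_{\min}=\min(1,\min_js_j)$ and*

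$$
M=\left\lceil3s_{\min}^{-b}\ln\frac{(2b+6)Tn^b}{\epsilon}\right\rceil .
$$

*Run SpreadKV with scores $3s$, replacing $p_h$ in each segment by the empirical law of $M$ fresh seeds. The error is at most $2\epsilon+(2b+6)\delta$.*

Each seed is run once, until its segment ends or it requests an evicted entry. These runs are independent and can be done in parallel. Adding $\|s\|_1/n$ to every score at most doubles the cache bound and makes $s_{\min}^{-1}\le\max(1,n/\|s\|_1)$. For fixed $b$ and $\|s\|_1\ge1$, the decoder thus uses polynomially many rollouts. The proof is in Appendix B.4.

## 5 Examples

**One passage per topic.** The prompt contains $T$ topics of $L=n/T$ passages each. Segment $t$ reads one passage of topic $t$. Its choice may depend arbitrarily on the history, provided no passage has probability above $\kappa/L$.

Suppose a cache $S$ of size $C$ is chosen independently of the sampler. Writing $G_t$ for topic $t$, the AM–GM inequality shows that the response stays inside $S$ with probability at most

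$$
\prod_{t=1}^T\frac{\kappa|S\cap G_t|}{L}\le\left(\frac{\kappa C}{n}\right)^T .
$$

Even a perfect draft therefore needs $C=\Omega(n/\kappa)$. The constant scores $s_j=\kappa/L$ cover this target, so SpreadKV needs $O(\kappa T\log(T/\epsilon))$ passages for any prompt length. Its eviction rule does not need to know the topics.

**Multi-hop retrieval.** Now the passages form $n/b$ disjoint chains of length $b$. Each of $T\le n/b$ segments picks an unused chain uniformly at random and follows it. Every joint importance is at most $\rho=bT/n$, so $s_j=\rho^{1/b}$ covers the target. SpreadKV keeps $O(Kn\rho^{1/b})$ passages, although only one read in $b$ is a random choice.

The factor $n\rho^{1/b}$ is necessary for the rules in Theorem 2. Suppose such a rule hosts the target from the empty history with error $1/2$. Let $x_A$ be the probability that chain $A$ is both read and retained. Then $\sum_Ax_A\ge T/2$ and $x_A\le\min(\rho,s^A)$, so

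$$
\|s\|_1\ge b\sum_A(s^A)^{1/b}\ge b\rho^{1/b-1}\sum_Ax_A\ge\tfrac12n\rho^{1/b}.
$$

The individual importances sum to only $bT$, so they do not determine the required cache size. A draft that identifies the chains can merge each into one entry, reducing the cache to $O(bT\log(T/\epsilon))$ passages. Lookahead is valuable here because it reveals which entries are read together.

## 6 Discussion

We have characterized when importance scores suffice for lossless KV dropping under sparse attention, up to a factor $O(b\log(bT/\epsilon))$. The draft must identify the reads that are nearly forced. For reads that the target chooses at random, an upper bound on their probabilities is enough, because the choice can be made inside a random cache. SpreadKV handles both kinds, and mixtures of them, with one rule.

**Limitations and Future Work.** The gain comes from randomness in what the target reads, so there is none for greedy decoding. For a densely attending model, the guarantee is relative to its sparsified version. Our lower bounds concern methods that reproduce the target's reads, and do not exclude methods that reach the same text by other means. SpreadKV saves memory at the cost of extra rollouts, whose number is exponential in $b$. We do not know whether the factor $b$ in the cache size is necessary. We report no experiments, and how tightly real drafts bound joint importance remains to be measured.

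# Appendix

## A Algorithm Pseudocode

**Algorithm 1: SpreadKV**

**Input:** positive scores $s$, and parameters $b,T,K$. Set $\lambda=Ks$.

1. Draw independent counts $W_j\sim\operatorname{Poisson}(\lambda_j)$ for $j\in[n]$. Draw independent unit-rate Poisson clocks for $j\in[n]\cup\{\varnothing\}$, and set their *levels* to $g_j=0$.
2. For each $j\in[n]$, delete the clock points above $\lambda_j$. Retain $j$ if $W_j>0$ or a clock point remains. Evict all other entries.
3. For $t=1,\dots,T$, with current history $h$:
   - For $u=1,\dots,b$, run a *race*:
     - For each retained $j$, and for $j=\varnothing$, compute
       $$a(j)=\sum_{\omega:\,j_u(\omega)=j}p_h(\omega)\,(W/\lambda)^{N_{u-1}(\omega)}.$$
     - Let $d_j$ be the distance from $g_j$ to the next clock point strictly above it, or $\infty$ if there is none. Let $\xi=\min_jd_j/a(j)$, attained at $J$.
     - Set $g_j\leftarrow g_j+\xi a(j)$ for all these $j$. If $J\ne\varnothing$, set $W_J\leftarrow W_J+1$.
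   - Draw $\omega_t$ with probability proportional to $p_h(\omega)(W/\lambda)^{N(\omega)}$, and output its segment.
   - Set $W\leftarrow W-\mathbf 1_{N(\omega_t)}$.

If $\xi=\infty$ in some race, finish the response arbitrarily.

The pool $W$ is always supported on retained entries. A seed therefore contributes to one of the sums above only if it reaches the relevant point of its computation without requesting an evicted entry. Hence every step can be computed from the retained cache.

## B Mathematical Proofs

The *ideal run* is Algorithm 1 without step 2. It has all entries and all clock points. An *overflow* is a race of the ideal run won by a point above $\lambda_J$, with $J\ne\varnothing$.

Give the two runs the same randomness. Until the first overflow, each ideal winner is also available to Algorithm 1, so the runs have the same values of $\xi$, the same winners and the same output. It suffices to show that the ideal run is exact and rarely overflows. Lemmas 1–4 concern the ideal run.

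Let $\nu$ be the product law $\bigotimes_j\operatorname{Poisson}(\lambda_j)$. The Poisson mass function gives

$$
\nu(W-\mathbf 1_A)=\nu(W)(W/\lambda)^A. \tag{2}
$$

For the current history $h$, define

$$
Z_u(W)=\sum_\omega p_h(\omega)(W/\lambda)^{N_u(\omega)}.
$$

In race $u$ we have $\sum_ja(j)=Z_{u-1}(W)$. Put $\mu=a/Z_{u-1}(W)$ and $e=\xi Z_{u-1}(W)$, so that the race raises $g_j$ by $e\mu(j)$. The *path* of the run consists of all pools, winners and output seeds.

**Lemma 1.** *Given the past of the ideal run, the winner of a race has law $\mu$, and $e$ is an independent $\operatorname{Exp}(1)$ variable. The $k$ values of $e$ are independent of one another and of the path.*

*Proof.* Inductively, the clocks above their current levels are independent unit-rate Poisson processes given the past. The variables $d_j/a(j)$ are therefore independent exponentials with rates $a(j)$. Their minimizer has law $\mu$. Their minimum is independent of the minimizer and has rate $Z_{u-1}(W)$. By memorylessness, the clocks above the new levels are again independent Poisson processes. Finally, the transition probabilities of the path depend only on the history, the race index and the pool, and never on earlier values of $e$. ∎

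**Lemma 2.** *The output has exactly the target's law, and the final pool $V^*$ has law $\nu$ and is independent of the output. Given $h_t$, the pool before race $u$ of segment $t$ has law $\nu(W)Z_{u-1}(W)$. At all times,*

$$
W\le\overline W:=V^*+\mathbf 1_R, \tag{3}
$$

*where $R_t=N(\omega_t)$ and $R=\bigcup_tR_t$.*

*Proof.* Suppose that, given $h_t$, the pool has law $\nu$ at the start of segment $t$. Take auxiliary independent variables $V\sim\nu$ and $\omega\sim p_{h_t}$. By (2), the pair $(V+\mathbf 1_{N_u(\omega)},\omega)$ has mass function

$$
\nu(W)\,p_{h_t}(\omega)\,(W/\lambda)^{N_u(\omega)}. \tag{4}
$$

We claim that after $u$ races the pool has the law of $V+\mathbf 1_{N_u(\omega)}$, namely $\nu Z_u$. This holds for $u=0$. By (4), the conditional law of $j_u(\omega)$ given $V+\mathbf 1_{N_{u-1}(\omega)}=W$ is $\mu$. Race $u$ draws from this law and adds the result to the pool, which proves the claim. In particular, every normalizer is positive almost surely.

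The output seed is drawn from the conditional law in (4) with $u=b$. Thus $(W-\mathbf 1_{R_t},\omega_t)$ has law $\nu\otimes p_{h_t}$ given $h_t$. Induction on $t$ gives the distributional statements.

The pool decreases only when a set $R_t$ is subtracted. These sets are disjoint, which proves (3). ∎

From now on, fix a labeling as in Definition 1. A seed is *regular* at $h$ if $(h,\omega)$ is not exceptional. A history is *regular* if it contains no exceptional segment. Let $\delta_h$ be the $p_h$-probability of an exceptional seed. Then

$$
\mathbb E\sum_{t=1}^T\mathbf 1\{h_t\text{ regular}\}\,\delta_{h_t}=\Pr[\sigma\le T]\le\delta. \tag{5}
$$

**Lemma 3.** *Given a regular history $h$ with $\delta_h\le\frac12$, each race $u$ of the next segment satisfies*

$$
\Pr\!\left[Z_{u-1}(W)<\tfrac14\right]\le\tfrac14e^{-K/(32b)}.
$$

*Proof.* Let $Z^\circ$ be the part of $Z_{u-1}$ contributed by regular seeds, and let $V\sim\nu$. Then $z:=\mathbb EZ^\circ(V)=1-\delta_h\ge\frac12$.

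For $|A|\le b$, the function $D_A(V)=Z^\circ(V+\mathbf 1_A)-Z^\circ(V)$ is a polynomial with nonnegative coefficients. By (1),

$$
\mathbb ED_A=\sum_{\emptyset\ne B\subseteq A}\frac{p_h\{\omega\text{ regular}:B\subseteq N_{u-1}(\omega)\}}{\lambda^B}\le\left(1+\frac1K\right)^b-1\le\gamma:=\frac{2b}K .
$$

Let $\phi(\theta)=\mathbb Ee^{-\theta Z^\circ(V)}$ for $\theta\ge0$. We use the inequality of Harris (1960): bounded decreasing functions of independent variables are nonnegatively correlated. With (2), it gives

$$
-\phi'(\theta)=\sum_{\omega\text{ regular}}p_h(\omega)\,\mathbb E\!\left[e^{-\theta Z^\circ(V)}e^{-\theta D_{N_{u-1}(\omega)}(V)}\right]\ge z\,\phi(\theta)(1-\theta\gamma).
$$

Hence $\ln\phi(\theta)\le-z(\theta-\gamma\theta^2/2)$. Markov's inequality at $\theta=1/(2\gamma)$ yields

$$
\nu\{Z^\circ\le z/2\}\le e^{-z/(8\gamma)}\le e^{-K/(32b)}.
$$

The actual pool has density $Z_{u-1}$ with respect to $\nu$. On the event $Z_{u-1}<\frac14$, this density is below $\frac14$ and $Z^\circ\le z/2$. ∎

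The next lemma controls the total demand on one clock. The pools of different segments are strongly dependent, and they influence the later history. Inequality (3) lets us replace all of them by one Poisson sample that is independent of the output, plus the output's own reads.

Fix $j\in[n]$. When $j\in N(\omega)$, let $B(\omega)$ be the set of new reads that precede $j$. Define $\pi_j=\Pr[j\in R]$ and

$$
X_t=\sum_{\substack{\omega\text{ regular at }h_t\\ j\in N(\omega)}}p_{h_t}(\omega)\,(\overline W/\lambda)^{B(\omega)}.
$$

**Lemma 4.**

$$
\mathbb E\Big[\mathbf 1\{\sigma>T\}\sum_{t_1\le\dots\le t_m}X_{t_1}\cdots X_{t_m}\Big]\le2\pi_j(3s_j)^{m-1}.
$$

*Proof.* For a vector $c$ of nonnegative integers, write $w_c(A)=\prod_{i\in A}(1+c_i/\lambda_i)$.

*Step 1: integrating out the pool.* A Poisson variable $V$ with mean $\ell$ satisfies

$$
\mathbb EV^d\le\ell(\ell+1)\cdots(\ell+d-1),\qquad \mathbb E(V+1)^d=\ell^{-1}\,\mathbb EV^{d+1}.
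$$

The identity follows from (2). For the inequality, the coefficient of $\ell^r$ on the left counts partitions of $d$ items into $r$ blocks. On the right it counts permutations with $r$ cycles, which are at least as numerous.

Fix the output. Expanding $X_{t_1}\cdots X_{t_m}$ selects $m$ seeds $\omega^1,\dots,\omega^m$, which we call *alternatives*. Let $d_i$ be the number of indices $r$ with $i\in B(\omega^r)$. Since $V^*$ is independent of the output,

$$
\mathbb E_{V^*}\prod_{r=1}^m(\overline W/\lambda)^{B(\omega^r)}\le\prod_i\left[\left(1+\frac{d_i}{\lambda_i}\right)^{\mathbf 1\{i\in R\}}\prod_{a=0}^{d_i-1}\left(1+\frac a{\lambda_i}\right)\right]. \tag{6}
$$

We read the right side in time order, placing the alternatives at time $t$ before the true segment $t$. Start with $c=0$.

- An alternative $\omega$ contributes the factor $w_c(B(\omega))$, and then increases $c$ by $\mathbf 1_{B(\omega)}$.
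- The true segment $t$ contributes the factor $w_c(R_t)$.

If $i\in R_t$, then $i$ is not a new read of any alternative at a later time, so $c_i=d_i$ when segment $t$ is reached. The product of these factors is therefore exactly the right side of (6). Throughout, $\|c\|_1\le mb$ and $c_j=0$.

*Step 2: two bounds for fixed $c$.* Fix such a vector $c$, and abbreviate $w_v=w_c(R_v)$. We have

$$
w_v=\sum_{A\subseteq R_v}(c/\lambda)^A,\qquad \prod_i\left(1+\frac{c_is_i}{\lambda_i}\right)\le e^{mb/K}\le\frac32 .
$$

A nonempty set is contained in at most one $R_v$. Thus (1) implies, for every regular $h_t$,

$$
\mathbb E\Big[\sum_{t\le v<\sigma}(w_v-1)\,\Big|\,h_t\Big]\le\frac12,\qquad
\mathbb E\Big[\sum_{t\le v<\sigma}\mathbf 1\{j\in R_v\}w_v\,\Big|\,h_t\Big]\le\frac32s_j. \tag{7}
$$

Define the following maxima over regular histories, which are finite:

$$
\alpha=\max_{h_t}\mathbb E\Big[\prod_{t\le v<\sigma}w_v\,\Big|\,h_t\Big],\qquad
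\beta=\max_{h_t}\mathbb E\Big[\sum_{t\le t'<\sigma}\mathbf 1\{j\in R_{t'}\}\,w_{t'}\prod_{t\le v<t'}w_v\,\Big|\,h_t\Big].
$$

In both expressions, use the identity

$$
\prod_{t\le v<t'}w_v=1+\sum_{t\le v<t'}(w_v-1)\prod_{v<v'<t'}w_{v'},
$$

and condition the term indexed by $v$ on $h_{v+1}$, which is regular. By (7), $\alpha\le1+\alpha/2$ and $\beta\le\frac32s_j+\beta/2$. Hence $\alpha\le2$ and $\beta\le3s_j$.

*Step 3: summing over the alternatives.* For regular $h_t$, put $\Phi_0(h_t,c)=\mathbb E[\prod_{t\le v<\sigma}w_c(R_v)\mid h_t]$, and define

$$
\Phi_r(h_t,c)=\mathbb E\Bigg[\sum_{t'=t}^{\min(\sigma,T)}\ \prod_{t\le v<t'}w_c(R_v)\sum_{\substack{\omega\text{ regular at }h_{t'}\\ j\in N(\omega)}}p_{h_{t'}}(\omega)\,w_c(B(\omega))\,\Phi_{r-1}\big(h_{t'},c+\mathbf 1_{B(\omega)}\big)\ \Bigg|\ h_t\Bigg].
$$

By Step 1 and the tower property, the expectation in the lemma is at most $\Phi_m(h_1,0)$.

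Without the factor $\Phi_{r-1}$, the inner sum is at most the conditional expectation of $\mathbf 1\{t'<\sigma,\ j\in R_{t'}\}\,w_c(R_{t'})$ given $h_{t'}$. This is because the true segment has law $p_{h_{t'}}$ and $B(\omega)\subseteq N(\omega)$. Step 2 and induction on $r$ now give

$$
\Phi_r(h_t,c)\le2(3s_j)^r\qquad\text{whenever }c_j=0\text{ and }\|c\|_1\le(m-r)b.
$$

For the first alternative we have $c=0$, so all its weights equal $1$ and its sum has expectation at most $\pi_j$. Therefore $\Phi_m(h_1,0)\le2\pi_j(3s_j)^{m-1}$. ∎

### B.1 Proof of Theorem 1

Entry $j$ is retained with probability $1-e^{-2\lambda_j}\le2Ks_j$, independently of the others. By Lemma 2, the total variation error is at most the probability of an overflow.

*From overflows to clock levels.* Number the races $i=1,\dots,k$, with variables $\mu_i$ and $e_i$. By Lemma 1, the conditional probability of an overflow in race $i$, given the past, is

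$$
q_i=\sum_{j\in[n]:\ \mu_i(j)>0}\mu_i(j)\exp\!\left(-\frac{(\lambda_j-g_j)_+}{\mu_i(j)}\right),
$$

where $g$ denotes the levels before the race. Integrating over $e_i$ shows that $q_i$ is also the expected increase of $\sum_{j\in[n]}(g_j-\lambda_j)_+$ in that race. Let $O$ be the final value of this sum. The $e_i$ are independent of the path, which determines every $\mu_i$. Hence

$$
\mathbb E\Big[\sum_iq_i\ \Big|\ \text{path}\Big]=\mathbb E[O\mid\text{path}].
$$

The partial sum $q_1+\dots+q_i$ is known before race $i$. A stopping argument as in Lenglart (1977), followed by Jensen's inequality, gives

$$
\begin{aligned}
\Pr[\text{overflow}]&\le\Pr\Big[\sum_iq_i>1\Big]+\mathbb E\sum_iq_i\,\mathbf 1\{q_1+\dots+q_i\le1\}\\
&\le2\,\mathbb E\min\Big(1,\sum_iq_i\Big)\le2\,\mathbb E\min\big(1,\mathbb E[O\mid\text{path}]\big).
\end{aligned}\tag{8}
$$

*The good event.* Let $\mathcal G$ be the event that $\sigma>T$, that $\delta_{h_t}\le\frac12$ for all $t$, and that every race has normalizer at least $\frac14$. It is determined by the path. By (5), Markov's inequality and Lemma 3,

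$$
\Pr[\mathcal G^c]\le\delta+2\delta+\tfrac k4e^{-K/(32b)}. \tag{9}
$$

*The levels on the good event.* Split $\mu_i=\mu_i^{\rm reg}+\mu_i^{\rm exc}$ according to whether the contributing seed is regular. By (4), the total mass of $\mu_i^{\rm exc}$ has conditional expectation $\delta_h$ given the history $h$. Each segment has $b$ races, so (5) gives

$$
\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_ie_i\|\mu_i^{\rm exc}\|_1\Big]\le b\delta. \tag{10}
$$

Fix $j$. If $i$ is race $u$ of segment $t$, let $x_i$ be the part of $X_t$ contributed by seeds with $j_u(\omega)=j$. On $\mathcal G$, inequality (3) gives $\mu_i^{\rm reg}(j)\le4x_i$. Put $Y_j=\sum_ie_ix_i$. Then, on $\mathcal G$,

$$
O\le\sum_j(4Y_j-\lambda_j)_++\sum_ie_i\|\mu_i^{\rm exc}\|_1 .
$$

The $x_i$ are determined by the path, and $\mathbb Ee_i^d=d!$. The multinomial theorem gives

$$
\mathbb E[Y_j^m\mid\text{path}]=m!\sum_{i_1\le\dots\le i_m}x_{i_1}\cdots x_{i_m}\le m!\sum_{t_1\le\dots\le t_m}X_{t_1}\cdots X_{t_m}.
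$$

We now use $(y-\lambda)_+\le y^m/\lambda^{m-1}$, Lemma 4 and $\sum_j\pi_j\le k$. Since $m!\le m^{m-1}$ and $12m/K\le\frac13$,

$$
\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_j(4Y_j-\lambda_j)_+\Big]\le8k\,m!\left(\frac{12}K\right)^{m-1}\le8k\,3^{-(m-1)}. \tag{11}
$$

*Conclusion.* The right side of (8) is at most $2\Pr[\mathcal G^c]+2\,\mathbb E[\mathbf 1_{\mathcal G}O]$. By (9)–(11) and $m\ge\ln(k/\epsilon)+4$,

$$
\Pr[\text{overflow}]\le(2b+6)\delta+\tfrac k2e^{-m}+16k\,3^{-(m-1)}\le(2b+6)\delta+\epsilon .\qquad∎
$$

### B.2 Proof of Theorem 2

For each history $h$, fix a hosting coupling, and let $E_h$ be the event that all later new reads lie in $S$. For an extension $h'$ of $h$, put $f_h(h')=\Pr[E_h\mid h']$.

Along the continuation of $h$, the process $1-f_h$ is a nonnegative martingale with initial value at most $\delta$. By the maximal inequality, it exceeds $\frac12$ with probability at most $2\delta$.

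Label segment $t$ exceptional if $f_{h_v}(h_{t+1})<\frac12$ for some $v\le t$. A union bound over $v$ gives $\Pr[\sigma\le T]\le2T\delta$.

Fix $h=h_t$ and a nonempty set $A$. For $v\ge t$, let $F_v$ be the event that $v<\sigma$ and $A\subseteq N(\omega_v)$. These events are disjoint. Each $F_v$ is determined by $h_{v+1}$, and on it $f_h(h_{v+1})\ge\frac12$. Under the coupling for $h$,

$$
\sum_v\Pr[F_v]\le2\sum_v\Pr[F_v\cap E_h]\le2\Pr[A\subseteq S]\le(2s)^A .
$$

This is (1) for the scores $2s$. ∎

### B.3 Proof of Theorem 3

Partition $[n]$ uniformly at random into groups $G_1,\dots,G_T$ of size $L$. Let segment $t$ read a uniform entry of $G_t$. For every partition, $s$ covers this target with no defect.

Fix a set $S$ with $|S|\le\frac14T\ln T$. Since $T\ge4$ and $L\ge\ln T$,

$$
\frac{|S|}{n-L}\le\frac{\ln T}{3L}\le\frac13 .
$$

Using $1-x\ge e^{-3x/2}$ on $[0,\frac13]$, we obtain

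$$
\Pr[G_t\cap S=\emptyset]\ge\left(1-\frac{|S|}{n-L}\right)^L\ge T^{-1/2}.
$$

The counts $|G_t\cap S|$ are multivariate hypergeometric, and hence negatively associated (Joag-Dev and Proschan, 1983). In particular, the probability that all are positive is at most the product of the individual probabilities. This product is at most $(1-T^{-1/2})^T\le e^{-\sqrt T}$.

Averaging over the random cache, there is a partition for which the cache meets every group with probability at most $e^{-\sqrt T}$. Every response of that target reads from every group. ∎

### B.4 Proof of Theorem 4

Consider an augmented target whose history also contains a list of $M$ independent seeds for the coming segment. It picks one seed uniformly from the list, runs it, and then draws the next list. Its response has the original target's law. No read in a segment depends on the next list, so Algorithm 1 applied to this target is exactly the algorithm in the statement.

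At a regular history, call a list *bad* if, for some nonempty $A$, more than a fraction $2s^A$ of its seeds are regular and have $A\subseteq N(\omega)$. By (1), the expected fraction is at most $s^A$. There are at most $n^b$ relevant sets $A$. The Chernoff bound shows that a list is bad with probability at most

$$
n^b\exp(-Ms_{\min}^b/3)\le\frac{\epsilon}{(2b+6)T}.
$$

Keep the original exceptional labels, and also label every segment drawn from a bad list as exceptional. An exceptional segment then occurs with probability at most $\delta+\epsilon/(2b+6)$.

We check (1) at a regular augmented history. If the current list is bad, the left side is zero. Otherwise the next segment contributes at most $2s^A$. Later lists are fresh, so later segments contribute at most $s^A$, by (1) for the original target. The total is at most $3s^A\le(3s)^A$.

Apply Theorem 1 with scores $3s$, conditionally on the first list, and average over that list. The bound is linear in the defect, so the error is at most $2\epsilon+(2b+6)\delta$. ∎
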